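# Output Feedback Stabilization of Generic Switched Linear Systems with Limited Information and a Dimension-Free Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a switched linear system may switch if it is to be stabilized from periodically sampled and quantized outputs, the switching instants being unknown. For almost every plant with at least two outputs, any dwell time longer than one sampling period allows global stabilization with an arbitrary exponential decay rate and a finite data rate, even if the mode is not measured. If the mode is sampled too, then for almost every plant exactly one period suffices with three or more outputs, and anything longer than two periods suffices with one output. These bounds depend neither on the state dimension nor on the instability of the modes. Conversely, for almost every plant with fewer inputs than states, a dwell time shorter than one period limits the achievable decay rate, even with exact state samples. The proof combines probing inputs with a dimension count for the set of states consistent with the data. The data rate is shown to be finite but is not estimated.

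## I. Introduction

A controller connected to a plant by a digital channel receives finitely many bits at discrete times. If the plant switches among several modes, then the controller also lacks the instants at which the switches occur. A basic question is how many samples are needed per switch.

Liberzon [1] stabilized switched linear systems from sampled and quantized states, and Yang and Liberzon [2] included disturbances. Both assume a dwell time of at least one sampling period $\tau_s$ and a sufficiently large average dwell time $\tau_a$. Berger and Jungers [3] greatly relaxed these conditions for state feedback, but their design chooses the sampling period small. In their simulations, $\tau_a=125\tau_s$. For output feedback with a given sampling period, Wakaiki and Yamamoto [4] obtained a condition of the form

$$\tau_a>(1+K)\,\eta\,\tau_s .$$

Here $K\ge0$ compares the growth of Lyapunov functions at a switch with their decay between switches, and $\eta$ is the largest observability index of the modes. For a plant with $n$ states and $n_y$ outputs, $\eta\ge n/n_y$.

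The factor $\eta$ appears because the state is reconstructed from samples taken in one mode, and a switch restarts the reconstruction. It is remarked in [4] that the discarded samples could improve the estimate. The difficulty is that every switch adds an unknown real number, on which all later outputs depend nonlinearly. Moreover, a switch can spoil the very input that is meant to cancel the estimated state.

We show that for almost every plant both $K$ and $\eta$ can be removed. With two or more outputs, every dwell time longer than $\tau_s$ permits every decay rate, although no mode need ever be active long enough to be observable. With fewer inputs than states, this threshold is exact. With three or more outputs, the dwell-time assumption of [1], [4] is enough by itself. With one output, we prove that a dwell time longer than $2\tau_s$ suffices, but not that this value is optimal.

Unlike [4], we need controllable modes, we do not work with given feedback gains, and we obtain no explicit data rate. Arbitrarily fast stabilization has been studied for state feedback with a known switching signal [5] and in discrete time [6], where unknown intersample switches do not arise. Observability with an unknown switching signal and a continuously measured output is treated in [7].

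Our use of generic perturbations to separate pairs of trajectories follows [8], [9], [10]. There the number of unknowns is fixed, whereas here it can grow at every sample. We also borrow sets of consistent states from [11], encoding by open covers from [12], and zooming from [13].

Section II describes the system and states the results. Sections III and IV reconstruct the state and steer it toward the origin from unquantized samples. Section V introduces quantization and proves stability. Section VI shows that the assumptions are generic, and Section VII proves the converse. Section VIII gives examples, and Section IX concludes.

*Notation:* The Euclidean norm is $|\cdot|$. A function on a compact interval is called *piecewise analytic* if it consists of finitely many pieces of entire functions. *Almost every plant* refers to Lebesgue measure on the entries of the system matrices, with the dimensions, the set of modes, and the sampling period fixed.

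## II. Output Stabilization with Short Dwell Time

### A. Switched Systems and Information Structure

The plant is

$$\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x, \tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^{n_y}$. The signal $\sigma$ is right-continuous and piecewise constant, with values in a finite set $\mathcal P$, where $|\mathcal P|\ge2$. It has *dwell time* $\tau_d$ if its discontinuities are at least $\tau_d$ apart. We rescale time so that **the sampling period is $\tau_s=1$**.

*Encoder:* At each time $k=0,1,\dots$, it sends one of $N$ symbols, computed from $(y(j),\sigma(j))$, $j=0,\dots,k$.

*Controller:* From the symbols received up to time $k$, it generates a piecewise analytic input on $[k,k+1)$.

We call (1) *rapidly stabilizable* if for every $\gamma>0$ there are a finite $N$, an encoder, a controller, and a nondecreasing function $\kappa$ with $\lim_{s\to0}\kappa(s)=0$ such that

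$$|x(t)|\le \kappa(|x(0)|)\,e^{-\gamma t}\qquad(t\ge0) \tag{2}$$

for every $x(0)$ and every $\sigma$ with dwell time $\tau_d$. This includes both convergence to the origin and Lyapunov stability.

To describe one sampling interval, let $x_p$ solve $\dot x_p=A_px_p+B_pu$ with $x_p(0)=x$. A switch from $p$ to $q$ at the *phase* $t\in[0,1]$ produces the next sampled state

$$\varphi_{pq}(x,t,u)=x_q(1)+e^{A_q(1-t)}\big(x_p(t)-x_q(t)\big). \tag{3}$$

For $\tau_d\ge1$, we use the extended state $(x,p,r)\in Z=\mathbb R^n\times\mathcal P\times[0,\tau_d]$, where $r$ is the time that must elapse before the next switch. Its *successors* under $u$ are

$$\big(x_p(1),\,p,\,\max\{r-1,0\}\big)\quad\text{and}\quad\big(\varphi_{pq}(x,t,u),\,q,\,t+\tau_d-1\big),\quad q\ne p,\ \ r\le t\le1. \tag{4}$$

A *path* is a sequence of extended states, each a successor of the preceding one. Every trajectory of (1) with dwell time $\tau_d$ gives a path. The phase $t=0$, which represents a switch just after a sample, is included for compactness.

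### B. Main Results

Set $\ell=2$ if $n_y=1$, and $\ell=1$ otherwise.

**Assumption 2.1.** Either (a) $\tau_d>\ell$, or (b) $n_y\ge3$ and $\tau_d=1$.

Let $b_p$ be the first column of $B_p$, and let $W_p(j)$ be the matrix with block rows $C_p,\ C_pe^{A_p},\dots,C_pe^{A_p(j-1)}$.

**Assumption 2.2.** For all distinct $p,q\in\mathcal P$:

1. $(A_p,B_p)$ is controllable, and $\operatorname{rank}W_p(j)=\min\{n,jn_y\}$ for all $j\ge1$.
2. The $n^2$ differences between an eigenvalue of $A_p$ and an eigenvalue of $A_q$, counted with multiplicity, are distinct and nonzero.
3. $W_q(\ell)e^{A_qs}(b_p-b_q)\ne0$ for $0\le s\le1$.

The next assumption expresses observability when the switching instants are known.

**Assumption 2.3.** There is an integer $L\ge2$ such that every path with $u=0$ and $y(0)=\dots=y(L)=0$ has $x(0)=0$.

When the mode is not measured, we also use the condition

$$C_{q'}b_{q'}\notin\{C_q(\theta b_p+(1-\theta)b_q):0\le\theta\le1\}\qquad(p,q,q'\in\mathcal P,\ q'\ne q). \tag{5}$$

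**Theorem 2.4.** *Under Assumptions 2.1–2.3, the system (1) is rapidly stabilizable. If in addition $n_y\ge2$, $\tau_d>1$, and (5) holds, then the encoder need not measure $\sigma$.*

**Theorem 2.5.** *Almost every plant satisfies Assumption 2.2 and, for all $\tau_d$ allowed by Assumption 2.1, Assumption 2.3. If $n_y\ge2$, then almost every plant also satisfies (5).*

**Theorem 2.6.** *Let $m<n(|\mathcal P|-1)$. For almost every plant and every $\tau_d\in(0,1)$, there is $c>0$ with the following property. Let an integrable input on each $[k,k+1)$ be chosen by any rule from the exact history of $x$ and $\sigma$ on $[0,k]$. Then for every $x(0)$, some $\sigma$ with dwell time $\tau_d$ gives*

$$|x(k)|\ge c^k|x(0)|\qquad(k=0,1,\dots).$$

*For each such $\tau_d$, this holds with $c>1$ on a nonempty open set of plants.*

Together these theorems identify the critical dwell time.

**Corollary 2.7.** *Let $n_y\ge2$ and $m<n(|\mathcal P|-1)$. Almost every plant is rapidly stabilizable for all $\tau_d>\tau_s$ and for no $\tau_d<\tau_s$. If $n_y\ge3$, then almost every plant is rapidly stabilizable if and only if $\tau_d\ge\tau_s$.*

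## III. Reconstruction Stage

Assumptions 2.1–2.3 are in force in Sections III–V. In this section and the next, the controller receives unquantized samples. Our first objective is to determine the state exactly within a bounded time.

We use the dimension theory of sets *definable* in the o-minimal structure $\mathbb R_{\rm an}$; see [14, Ch. 4] and [15]. These are the sets obtained by finite Boolean operations and projections from equations and inequalities involving polynomials and analytic functions restricted to compact boxes. All sets whose dimensions are taken below are of this kind. We need the following facts, where a negative dimension means that the set is empty.

- The dimension of a finite union is the maximum of the dimensions, and that of a product of nonempty sets is the sum.
- Let $f$ be a definable map on $S$. If all nonempty fibers have dimension at most $d$, then $\dim S\le\dim f(S)+d$. If they all have dimension at least $d$, then $\dim S\ge\dim f(S)+d$.
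- Finite nonempty sets have dimension zero. A definable subset of $\mathbb R^k$ of dimension less than $k$ has measure zero.

### A. Probing inputs

Let $\mathcal U$ be the space of $\mathbb R^m$-valued polynomials of degree less than $4n|\mathcal P|$.

**Lemma 3.1.** *Prescribe arbitrary values of $(x_q)_{q\in\mathcal P}$ at up to four distinct times. For some $u\in\mathcal U$, the equations $\dot x_q=A_qx_q+B_qu$, $q\in\mathcal P$, have a solution taking these values.*

*Proof.* The modes are controllable and have disjoint spectra, so their parallel connection is controllable by the Hautus test. A linear feedback and changes of coordinates turn it into chains of integrators of length at most $n|\mathcal P|$ [16]. In each chain, Hermite interpolation gives a polynomial solution of degree less than $4n|\mathcal P|$. Undoing the transformations preserves this bound. ∎

In particular, all modes can be steered independently by one input on any interval. Next define $u_\lambda(t)=\lambda e^{\lambda t}[1\ 0\ \cdots\ 0]^\top$.

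**Lemma 3.2.** *Let $S\subset\mathbb R^n$ be bounded. For all large $\lambda$, the following statements hold uniformly in $x\in S$, in $p\neq q$, and in $u=u_\lambda+v$ with $v\in\mathcal U$ and $\max_{[0,1]}|v|\le1$.*

1. *The map $t\mapsto W_q(\ell)\varphi_{pq}(x,t,u)$ is injective on $[0,1]$.*
2. *The map $t\mapsto C_q\varphi_{pq}(x,t,u)$ is finite-to-one on $[0,1]$.*
3. *With $\theta=e^{-\lambda(1-t)}$,*
$$e^{-\lambda}\varphi_{pq}(x,t,u)=\theta b_p+(1-\theta)b_q+O(1/\lambda),\qquad e^{-\lambda}x_p(1)=b_p+O(1/\lambda).$$

*Proof.* Variation of constants gives $x_p(t)=e^{\lambda t}b_p+O(1+e^{\lambda t}/\lambda)$. Together with (3) and $\theta(1-t)\le1/\lambda$, this proves the third statement. Differentiating (3), we obtain

$$\begin{aligned}\partial_t\varphi_{pq}&=e^{A_q(1-t)}\big((A_p-A_q)x_p(t)+(B_p-B_q)u(t)\big)\\&=\lambda e^{\lambda t}\big(e^{A_q(1-t)}(b_p-b_q)+O(1/\lambda)\big).\end{aligned} \tag{6}$$

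The function $\beta(t)=W_q(\ell)e^{A_q(1-t)}(b_p-b_q)$ is Lipschitz and bounded away from zero on $[0,1]$. For $t<t'$,

$$\int_t^{t'}(t'-s)\lambda e^{\lambda s}ds\le(e^{\lambda t'}-e^{\lambda t})/\lambda .$$

Hence the increment of $W_q(\ell)\varphi_{pq}$ over $[t,t']$ is $(e^{\lambda t'}-e^{\lambda t})(\beta(t')+O(1/\lambda))$, which is nonzero. This proves the first statement.

Finally, $C_qe^{A_q(1-t)}(b_p-b_q)$ is not identically zero, because $(C_q,A_q)$ is observable and $b_p\ne b_q$. By (6), the entire function $t\mapsto C_q\varphi_{pq}$ is nonconstant for large $\lambda$. This proves the second statement. ∎

### B. Indistinguishable pairs

Set $\ell'=\ell+1$ in case (a) of Assumption 2.1, and $\ell'=1$ in case (b). In both cases $\ell'n_y\ge3$. We call a sampling time $k\ge\ell'-1$ *settled* if

$$\sigma(k-\ell'+1)=\dots=\sigma(k).$$

Settled times occur with uniformly bounded gaps. This is trivial in case (b). In case (a), a block of $M$ sampling intervals with no $\ell$ consecutive switch-free intervals contains at least $\lfloor M/\ell\rfloor$ switches. It contains at most $1+M/\tau_d$, and so $M$ is bounded.

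Let $\mathcal N_q$ be the set of $e\ne0$ for which some path with $u=0$, starting from the state $e$ in mode $q$, has a settled time $j\le L$ with $y(0)=\dots=y(j)=0$. Considering paths without switches, we see that

$$\ker W_q(\ell')\setminus\{0\}\subset\mathcal N_q. \tag{7}$$

**Lemma 3.3.** $\dim\mathcal N_q\le n-3$.

*Proof.* First let $p\ne p'$ and $w\ne0$. With eigenvalues $\mu_i,\mu'_j$ and spectral projections $\Pi_i,\Pi'_j$ of $A_p,A_{p'}$, we have

$$C_pe^{-A_pt}e^{A_{p'}t}w=\sum_{i,j}e^{(\mu'_j-\mu_i)t}C_p\Pi_i\Pi'_jw .$$

The exponents are distinct. Some $\Pi_i\Pi'_jw$ is nonzero, and $C_p$ annihilates no eigenvector of $A_p$. This function therefore has finitely many zeros in $[0,1]$. Apply this with $e^{A_{p'}}w$ equal to the state at the sample following a switch from $p$ to $p'$. If that state is given and nonzero, then only finitely many phases make the preceding output vanish.

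Now fix $j$ and the sampled modes in the definition of $\mathcal N_q$. The state at time $j-\ell'+1$ lies in $\ker W_{\sigma(j)}(\ell')\setminus\{0\}$, which has dimension at most $n-3$. Going backward, each such state arises from finitely many initial states and phases. The claim follows. ∎

Let $\mathcal U_p$ be the subspace of those $v\in\mathcal U$ with $\int_0^1e^{A_p(1-s)}B_pv(s)ds=0$. Adding such a $v$ to an input does not change $x_p(1)$. For a set $S\subset\mathbb R^n$, define

$$\mathcal T_{pq}(S,u)=\{(x,x',t,t')\in S^2\times[0,1]^2:\ t\ne t',\ \ \varphi_{pq}(x,t,u)-\varphi_{pq}(x',t',u)\in\mathcal N_q\}.$$

**Lemma 3.4.** *Let $S$ be nonempty and definable, and let $u$ be piecewise analytic. For almost every $v\in\mathcal U_p$,*

$$\dim\mathcal T_{pq}(S,u+v)\le2\dim S-1\qquad(q\ne p). \tag{8}$$

*Proof.* Fix $(x,x',t,t')$ with, say, $t<t'$. The difference in the definition of $\mathcal T_{pq}$ is affine in $v\in\mathcal U_p$, and we claim that it is onto $\mathbb R^n$. By Lemma 3.1, the responses to $v$ can be prescribed so that $x_p$ vanishes at $0,t,t',1$, while $x_q$ vanishes at $0,t$ and is arbitrary at $t'$. By (3), their contribution to the difference is $e^{A_q(1-t')}x_q(t')$. This proves the claim.

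By Lemma 3.3, the set of $(x,x',t,t',v)$ with $(x,x',t,t')\in\mathcal T_{pq}(S,u+v)$ thus has dimension at most $2\dim S+2+\dim\mathcal U_p-3$. The set of $v$ whose fiber has dimension at least $2\dim S$ consequently has dimension less than $\dim\mathcal U_p$. ∎

### C. Reconstruction of the state

Suppose that the initial mode is known and that the initial state lies in a known closed ball. Let $S_k$ be the set of states at time $k$ of all paths consistent with this information and with the inputs, outputs, and sampled modes up to time $k$. It is bounded and definable.

On the $k$th interval we apply $u_\lambda+v$, shifted in time. Here $\lambda$ and $v$ are chosen so that Lemma 3.2 and (8) hold for $S=S_k$ and $p=\sigma(k)$.

**Theorem 3.5.** *There is an integer $T_0$ such that, along every path, $S_k$ is a single point at some settled time $k\le T_0$. The above choice of input is needed only in intervals that contain a switch.*

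*Proof.* By Lemma 3.2, a point of $S_k$ and the next sample determine the next state up to finitely many possibilities. Hence $\dim S_{k+1}\le\dim S_k$.

Let $k\ge L$ be settled, and take two consistent paths with $x(k)\ne x'(k)$. They switch in the same intervals. If their phases agreed throughout $[k-L,k]$, then $x-x'$ would be a nonzero path with zero input and $L+1$ vanishing outputs, contrary to Assumption 2.3.

Let $[j,j+1]$ be the last interval in which their phases $t,t'$ differ, so that $j\ge k-L$. Since $k$ is settled, $j+1\le k-\ell'+1$. On $[j+1,k]$, the difference $x-x'$ is a nonzero path with zero input and vanishing outputs. Hence $x(j+1)-x'(j+1)\in\mathcal N_{\sigma(j+1)}$.

By (8), the quadruple $(x(j),x'(j),t,t')$ lies in a set of dimension at most $2\dim S_j-1$. Given the later samples, each quadruple leads to finitely many pairs $(x(k),x'(k))$. Therefore

$$\dim\{(x,x')\in S_k^2:x\ne x'\}\le2\dim S_{k-L}-1 .$$

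If $S_k$ has more than one point, then the left side equals $2\dim S_k$, and so $\dim S_k<\dim S_{k-L}$. This cannot happen at $n+1$ settled times $k\ge L$ spaced at least $L$ apart. Since settled times have bounded gaps, the theorem follows. ∎

### D. Reconstruction without the mode

Let $n_y\ge2$ and $\tau_d>1$, and assume (5). Let $3d>0$ be the smallest distance between a point and a corresponding segment in (5). Take $\lambda$ so large that the errors in the third statement of Lemma 3.2, multiplied by the output matrices, are less than $d/2$. If $e^{-\lambda}y(k+1)$ is within $d$ of $C_qb_q$, then necessarily $\sigma(k+1)=q$.

For large $\lambda$, this test succeeds if there was no switch, and also if the phase was at most $1-\delta$, where $\delta=\min\{1,\tau_d-1\}/2$. If it fails, then the phase exceeded $1-\delta$, and the next interval contains no switch. We apply $u_\lambda$ there, again with $\lambda$ large, and the test reveals $\sigma(k+2)=\sigma(k+1)$.

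Thus after at most two preliminary intervals the mode is known and the state lies in a known ball. From then on, the sampled modes are known at every settled time and at the start of every interval in which a switch can occur. Theorem 3.5 therefore applies with output samples alone.

## IV. Steering Stage

Knowing the state is not yet enough, since a switch may interrupt the steering input. We use an input that first probes and then steers. An early switch is identified in time for a second attempt. A late switch delays the following one and so leaves an additional sample.

**Theorem 4.1.** *Suppose that $x(0)=x$ and $\sigma(0)=p$ are known, and let $\varepsilon>0$. From unquantized samples, the controller can stop at a sampling time $k\le\ell+2$ with $|x(k)|<\varepsilon$, along every path. If $n_y\ge2$ and $\tau_d>1$, then no further measurement of the mode is needed.*

The three subsections below give the proof. Once the input on $[0,1]$ is fixed, we write $\varphi_q(t)$ for (3).

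### A. The case $\tau_d>\ell$

Put $\delta=\min\{1,\tau_d-\ell\}/2$. Call a phase *early* if it is at most $1-\delta$, and *late* otherwise. After a switch in $[0,1]$, there is no further switch up to time $\ell+\delta$. After a late switch, there is none up to time $\ell+1+\delta$.

Take $u=u_\lambda$ on $[0,1-\delta)$, with $\lambda$ as in Lemma 3.2 for $S=\{x\}$. On $[1-\delta,1]$, use Lemma 3.1 to make $x_p(1)=0$. By (3), changing $x_q(1)$ translates the early part of the curve $\varphi_q$. We can therefore choose the other $x_q(1)$ so that

$$\text{the compact sets }C_q\varphi_q([0,1-\delta]),\ q\ne p,\text{ are pairwise disjoint.} \tag{9}$$

Now add a small $v\in\mathcal U_p$ that preserves (9) and satisfies (8) for $S=\{x\}$. The derivative (6) depends only on the input up to time $t$. Lemma 3.2 thus shows that

$$W_q(\ell)\varphi_q\text{ is injective on }[0,1-\delta]. \tag{10}$$

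The sets in (8) are empty, and so (7) gives

$$W_q(\ell+1)\varphi_q(t)=W_q(\ell+1)\varphi_q(t')\ \Longrightarrow\ \varphi_q(t)=\varphi_q(t')\qquad(t,t'\in[0,1]). \tag{11}$$

If there is no switch, then $x(1)=0$ and we stop. Suppose that there is a switch to $q$ at an unknown phase $t$. Apply zero input on $[1,\ell]$. At time $\ell$ we know $W_q(\ell)\varphi_q(t)$, and by (10) at most one early phase $\hat t$ is consistent with it.

If $\hat t$ exists, then apply on $[\ell,\ell+\delta]$ an input that steers $e^{A_q(\ell-1)}\varphi_q(\hat t)$ to zero in mode $q$. Otherwise apply zero input there. The input is zero on $(\ell+\delta,\ell+1)$ in either case. Let $\xi_q$ be the response of mode $q$ at time $\ell+1$ to this input, from the zero state at time $\ell$. Then

$$x(\ell+1)=e^{A_q\ell}\varphi_q(t)+\xi_q,\qquad y(\ell+1)=C_q\big(e^{A_q\ell}\varphi_q(t)+\xi_q\big). \tag{12}$$

For late $t$, this holds because no second switch occurs. For early $t$, we have $t=\hat t$ and $x(\ell+\delta)=0$. Both sides of each equation then vanish, whether or not a second switch occurs.

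Hence we know $W_q(\ell+1)\varphi_q(t)$, and (11) and (12) determine $x(\ell+1)$. If it is zero, then we stop. Otherwise $t$ is late. We steer the state to zero on the switch-free interval $[\ell+1,\ell+1+\delta]$, apply zero input afterward, and stop at $\ell+2$.

### B. The case without the mode

Let $n_y\ge2$ and $\tau_d>1$, so that $\ell=1$. For $t<1$, Lemma 3.1 and (3) show that the affine map $v\mapsto\varphi_q(t)$ is onto $\mathbb R^n$. The set $\ker C_q\setminus\{0\}$ has dimension at most $n-2$. Hence the pairs $(t,v)$ that are mapped into it form a set of dimension at most $\dim\mathcal U_p-1$. Also, $\varphi_q(1)=x_p(1)=0$. We can thus choose $v$ above so that, in addition, $y(1)=0$ implies $x(1)=0$. In that event we stop.

If $y(1)\ne0$, then a switch has occurred. By (9) and (10), at most one pair $(\hat q,\hat t)$ with early $\hat t$ is consistent with $y(1)$. By Lemma 3.1, an input supported on $[1,1+\delta]$ can produce arbitrary vectors $\xi_q$. If the pair exists, take $\xi_{\hat q}=-e^{A_{\hat q}}\varphi_{\hat q}(\hat t)$. Choose the remaining $\xi_q$ so that the bounded sets

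$$C_q\big(e^{A_q}\varphi_q([0,1])+\xi_q\big),\qquad q\ne p,$$

are pairwise disjoint. Then (12) holds as before, and $y(2)$ identifies $q$. The rest of the argument is unchanged.

### C. The case $n_y\ge3$ and $\tau_d=1$

Choose $\delta\in(0,1)$ such that $|e^{A_q(1-t)}(e^{A_pt}-e^{A_qt})x|<\varepsilon/2$ for all $q$ and all $t\in[0,\delta]$. Take $u=0$ on $[0,\delta)$, and use $[\delta,1]$ to make $x_q(1)=0$ for every $q\in\mathcal P$. Add a small $v\in\mathcal U_p$ satisfying (8) for $S=\{x\}$. By (3), we have $|x(1)|<\varepsilon$ if there is no switch or if the phase is at most $\delta$.

Since $\ell'=1$, (7) and (8) show that $(y(1),\sigma(1))$ determines $x(1)$. If $|x(1)|<\varepsilon$, then we stop. Otherwise the phase exceeded $\delta$, and $[1,1+\delta]$ is switch-free. We steer the state to zero there, apply zero input afterward, and stop at time $2$. This completes the proof of Theorem 4.1. ∎

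## V. Quantization and Lyapunov Stability

### A. Reduction to a finite alphabet

Let $h$ be the continuous observation map on $Z$. It is $h(x,p,r)=(C_px,p)$, or $h(x,p,r)=C_px$ if the mode is not measured.

A *strategy* uses the observations made after its starting time to decide, at each sampling time, whether to stop or which input to apply next. For a fixed $\varepsilon>0$, it *succeeds from* $X\subset Z$ if it stops with $|x|<\varepsilon$ along every path from $X$. A strategy is *finite* if it is a finite decision tree: each inner node carries one input, the next observation selects a child, and the leaves stop. An encoder implements such a strategy by transmitting the index of the child.

**Lemma 5.1.** *If a strategy succeeds from a compact set $X$ within $j$ steps, then a finite strategy succeeds from an open neighborhood of $X$ within $j$ steps.*

*Proof.* We use induction on $j$. If the strategy stops at once, then the open set $\{|x|<\varepsilon\}$ will do. Otherwise let $X^+$ be the compact set of successors of $X$ under the first input.

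For each $o\in h(X^+)$, the remaining strategy succeeds from $X^+\cap h^{-1}(o)$ within $j-1$ steps. By induction, a finite strategy does so from an open set $\Omega_o\supset X^+\cap h^{-1}(o)$. Choose an open neighborhood $O_o$ of $o$ whose closure misses the compact set $h(X^+\setminus\Omega_o)$. Finitely many of these neighborhoods, $O_1,\dots,O_M$, cover $h(X^+)$. The set

$$\Omega=h^{-1}\Big(\bigcup_iO_i\Big)\setminus\bigcup_i\big(h^{-1}(\overline O_i)\setminus\Omega_i\big)$$

is open and contains $X^+$.

The relation (4) has a closed graph and is locally bounded. Hence all successors of some open neighborhood of $X$ lie in $\Omega$. From that neighborhood, apply the first input and select the least $i$ for which the observation belongs to $O_i$. The extended state then lies in $\Omega_i$, and we continue with the corresponding finite strategy. ∎

By Sections III and IV, for each $\varepsilon>0$ some strategy succeeds from $\{(x,p,r)\in Z:|x|\le1\}$ in a bounded number of steps. (If the mode is measured, one preliminary interval with $u=0$ reveals it.) By Lemma 5.1, a finite strategy also succeeds. It uses finitely many inputs, so the state stays uniformly bounded while it runs. By linearity, it can be scaled to any ball centered at the origin.

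### B. Zooming

*Proof of Theorem 2.4.* The triple $e^{\gamma t}(x,u,y)$ is a trajectory of the plant $(A_p+\gamma I,B_p,C_p)$, which satisfies the same assumptions. It is therefore enough to establish (2) with $\gamma=0$ for every plant satisfying them.

A *test* consists of applying $u=0$ for $L$ intervals while the encoder records the maximum $Y$ of $|y|$ over the $L+1$ samples. By Assumption 2.3 and compactness, there is $a\ge1$ such that

$$a^{-1}|x(t)|\le Y\le a|x(t)|$$

throughout every test. Put $\Lambda=a^2$, and fix a finite strategy for $\varepsilon=1/(2\Lambda)$.

The encoder and the controller share a scale $E$, initially $1$. Each round begins with a test, after which the encoder reports which of the following cases holds.

1. If $Y>E$, replace $E$ by $2\Lambda E$.
2. If $Y\le E/(2\Lambda)$, replace $E$ by $E/2$.
3. Otherwise run the finite strategy scaled to the ball of radius $aE$, and replace $E$ by $E/2$.

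This protocol uses a finite alphabet. In the first two cases the next value of $Y$ is at most $\Lambda Y$, and in the third it is at most $E/2$.

Let $Y_0\le a|x(0)|$ be the first value of $Y$. Each round of the first kind at least halves $Y/E$. Hence $Y\le E$ after at most $\lceil\log_2\max\{1,Y_0\}\rceil$ rounds. From then on, $Y\le E$ persists, $E$ is halved in each round, and $|x(t)|$ is at most a fixed multiple of $E$. Thus $\sup_t|x(t)|$ is bounded by a nondecreasing function of $|x(0)|$ that does not depend on $\sigma$.

Finally, suppose that $Y_0\le(2\Lambda)^{-j}$ with $j\ge1$. Then the first $j$ rounds are of the second kind, and $|x(t)|\le a2^{-j}$ during them. Afterward $Y\le E\le2^{-j}$. Hence $\sup_t|x(t)|=O(2^{-j})$, and $\kappa$ can be chosen to tend to zero at the origin. ∎

## VI. Genericity of the Assumptions

We now prove Theorem 2.5.

### A. Assumption 2.2 and condition (5)

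The first two parts of Assumption 2.2 fail only on the zero sets of finitely many nontrivial analytic functions, since the ranks need to be checked only for $j\le n$. Given the $A_p$ and $C_p$, the third part requires $b_p-b_q$ to avoid

$$\bigcup_{0\le s\le1}e^{-A_qs}\ker W_q(\ell).$$

This set has dimension at most $n-1$, because $\operatorname{rank}W_q(\ell)\ge\min\{n,2\}$.

In (5), the segment is a null set if $n_y\ge2$, and it does not depend on $C_{q'}$. When $b_{q'}\ne0$, almost every $C_{q'}$ therefore satisfies (5).

### B. Assumption 2.3

*1) Conditions on single modes.* Let $U_p$ be the kernel of the first two rows of $W_p(\ell)$. Almost every pair $(A_p,C_p)$ has the following similarity-invariant properties:

**(G)** $(C_p,e^{A_p})$ is observable, $\dim U_p=\max\{n-2,0\}$, and for no $\tau>0$ does $U_p$ contain a nonzero subspace invariant under $e^{A_p\tau}$.

To see the last property, note that generically $A_p$ and $e^{A_p}$ have simple eigenvalues, and only conjugate eigenvalues of $A_p$ share a real part. A nonzero invariant subspace of $e^{A_p\tau}$ splits according to the moduli of the eigenvalues. It thus contains a nonzero vector of a real eigenline of $A_p$ or of the real plane of a conjugate pair. For almost every $C_p$, the two rows defining $U_p$ are injective on each of these finitely many lines and planes.

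Take $L=n(n+2)$. Let $\mathcal B$ be the set of families $(A_p,C_p)_{p\in\mathcal P}$ that violate Assumption 2.3 with this $L$ for some permitted $\tau_d$. For fixed $\tau_d$, the violating set is closed by compactness, and it is monotone in $\tau_d$. Hence $\mathcal B$ is measurable.

Fix $(\bar A_p,\bar C_p)_{p\in\mathcal P}$ satisfying (G), with kernels $\bar U_p$. We shall show that

$$(A_p,C_p)=(V_p\bar A_pV_p^{-1},\ \bar C_pV_p^{-1}),\qquad p\in\mathcal P, \tag{13}$$

lies outside $\mathcal B$ for almost every family $V=(V_p)$ of invertible matrices. By Fubini's theorem, the preimage of $\mathcal B$ under the linear isomorphism (13) is then null for some $V$, and so $\mathcal B$ is null.

*2) A linear relation along an unobservable path.* Suppose that (13) lies in $\mathcal B$, and take a nonzero path with zero input and $L+1$ vanishing outputs. Divide its samples into maximal runs of constant mode. By (G), each run has at most $n-1$ samples. Since $L+1>(n+3)(n-1)$, there are at least $n+4$ runs.

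Discard the first and the last run. Each remaining run has at least $\ell$ samples, and so its first state lies in the corresponding $U_p\setminus\{0\}$. This is impossible for $n\le2$, so let $n\ge3$.

The states at the switching instants between the remaining runs are linearly dependent, since there are at least $n+1$ of them. Choose a shortest consecutive dependent block $z_1,\dots,z_s$, at times $t_1<\dots<t_s$. Then $s\ge2$, and up to scale there is exactly one relation

$$\sum_{i=1}^sc_iz_i=0,\qquad c_s=1,\quad c_1\ne0. \tag{14}$$

Number the adjacent runs $0,\dots,s$, so that $z_i$ separates runs $i-1$ and $i$. Let run $j$ have mode $p_j$ and first sampling time $k_j$. Define $w_j=V_{p_j}^{-1}x(k_j)\in\bar U_{p_j}\setminus\{0\}$. Then

$$z_i=V_{p_j}\Phi_{ij}w_j\quad(j=i-1,i),\qquad \Phi_{ij}=e^{\bar A_{p_j}(t_i-k_j)}. \tag{15}$$

Let $I_p=\{i\in\{1,\dots,s\}:p\in\{p_{i-1},p_i\}\}$, so that $\sum_p|I_p|=2s$. Call $p$ *special* if $I_p$ contains every $i$ with $c_i\ne0$. Since $c_1\ne0$, only $p_0$ and $p_1$ can be special. The vectors $z_i$, $i\in I_p$, have rank $|I_p|-1$ if $p$ is special, and rank $|I_p|$ otherwise.

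For special $p$, applying $V_p^{-1}$ to (14) gives

$$\sum_{j:\,p_j=p}M_jw_j=0,\qquad M_j=c_j\Phi_{jj}+c_{j+1}\Phi_{j+1,j}, \tag{16}$$

where the terms with $c_0$ or $c_{s+1}$ are omitted. Unless all its coefficients vanish, $M_j$ is injective on $\bar U_p$. This is clear if only one coefficient is nonzero. If both are, then a null vector would be an eigenvector of $e^{\bar A_p(t_{j+1}-t_j)}$ in $\bar U_p$, contrary to (G). The linear map in (16), acting on vectors $w_j\in\bar U_p$, therefore has rank $\rho_p\ge n-2$.

*3) Dimension count.* Fix $s$, the $p_j$, the $k_j$, the support of $c$, and the ranks $\rho_p$. There are finitely many such choices. Put $J=n^2|\mathcal P|$, and let $\sum'$ denote a sum over the special modes. We choose the components of a tuple $(t,c,z,w,V)$ in turn.

| Component | Dimension at most |
|---|---|
| $(t,c)$ | $2s-1$ |
| $z$, subject to (14) | $n(s-1)$ |
| $w$, subject to (16) | $(s+1)(n-2)-\sum'\rho_p$ |
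| $V$, subject to (15) | $J-2sn+\sum'n$ |

The last line holds because (15) prescribes each $V_p$ on a subspace whose dimension is the rank of $(z_i)_{i\in I_p}$. The total is $J-3+\sum'(n-\rho_p)$. Multiplying $(z,w)$ by a nonzero scalar gives another tuple with the same $V$. Hence the possible $V$ form a set of dimension at most

$$J-4+{\sum}'(n-\rho_p). \tag{17}$$

This is less than $J$ unless $p_0$ and $p_1$ are both special with $\rho_{p_0}=\rho_{p_1}=n-2$.

In that remaining case, put $p=p_1$. Since $M_1w_1\ne0$, (16) contains another nonzero term, with an index $j\ge3$. In particular $s\ge3$. The equality $\rho_p=n-2$ forces

$$(c_1\Phi_{11}+c_2\Phi_{21})\bar U_p=M_j\bar U_p=:R,$$

and $R$ does not depend on $c_1$.

Fix $t$ and $c_2,\dots,c_s$ with $c_2\ne0$. If two values of $c_1$ satisfied this equation, then subtraction would give $\Phi_{11}\bar U_p=R$, and then $\Phi_{21}\bar U_p=R$. This would make $\bar U_p$ invariant under $e^{\bar A_p(t_2-t_1)}$, contrary to (G). So either $c_2=0$, or $c_1$ is determined by the other parameters.

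The first line of the table thus improves to $2s-2$, and (17) improves to $J-1$. In every case the possible $V$ form a null set. This proves Theorem 2.5. ∎

## VII. Dwell Time Shorter than the Sampling Period

*Proof of Theorem 2.6.* Fix a mode $p$. Let $\mathbf A$ and $\mathbf B$ be the matrices with block rows $A_p-A_q$ and $B_p-B_q$, respectively, for $q\ne p$. For almost every plant $\mathbf B$ is injective, and we define

$$\mathbf B^\dagger=(\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top,\qquad F=A_p-B_p\mathbf B^\dagger\mathbf A,\qquad H=(I-\mathbf B\mathbf B^\dagger)\mathbf A .$$

The pair $(H,F)$ is observable for almost every plant. Since this condition is rational in the entries, one example suffices. Take $B_p=0$ and any injective $\mathbf B$. Because $m<n(|\mathcal P|-1)$, we can choose $\mathbf A$ with $H\ne0$, and then choose $A_p=F$ to make the pair observable.

Let all modes start from $x$ under an arbitrary integrable input. Let $D$ have the blocks $x_p-x_q$, $q\ne p$, and put

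$$f=\dot D-\operatorname{diag}(A_q)_{q\ne p}D=\mathbf Ax_p+\mathbf Bu .$$

Eliminating $u$, we find $\dot x_p=Fx_p+B_p\mathbf B^\dagger f$ and $Hx_p=(I-\mathbf B\mathbf B^\dagger)f$. Hence

$$He^{Ft}x=(I-\mathbf B\mathbf B^\dagger)f(t)-\int_0^tHe^{F(t-s)}B_p\mathbf B^\dagger f(s)\,ds .$$

Set $\delta=1-\tau_d$. Multiply by $e^{F^\top t}H^\top$, integrate over $[0,\delta]$, and invert the observability Gramian. This gives $x=\int_0^\delta G(s)f(s)ds$ with a smooth kernel $G$ that does not depend on $x$ or $u$. Integration by parts now yields

$$|x|\le c_0\max_{0\le t\le\delta}|D(t)|$$

for a constant $c_0$.

By (3), $\varphi_{pq}(x,t,u)-\varphi_{pq}(x,0,u)=e^{A_q(1-t)}(x_p(t)-x_q(t))$. It follows that there is $c>0$ such that

$$\max_{q\ne p}\ \max_{0\le t\le\delta}|\varphi_{pq}(x,t,u)|\ge2c|x|$$

for all $p$, $x$, and $u$. By continuity, some $q\ne p$ and $t\in(0,\delta]$ give $|\varphi_{pq}(x,t,u)|\ge c|x|$.

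We construct $\sigma$ by making such a choice in every sampling interval. This is possible because the input on $[k,k+1)$ is fixed at time $k$. Consecutive switches are at least $1-\delta=\tau_d$ apart, and $|x(k+1)|\ge c|x(k)|$.

The kernel $G$ and its derivative depend continuously on the plant, so one value of $c$ serves a whole neighborhood of plants. Adding $\gamma I$ to every $A_p$ replaces $c$ by $ce^\gamma$. For large $\gamma$ this gives the required open set. ∎

## VIII. Examples

Consider the plant of [4], with $\tau_s=0.5$ in the original time unit:

$$A_1=\begin{bmatrix}0&-1\\-1&-2\end{bmatrix},\quad B_1=\begin{bmatrix}1\\-1\end{bmatrix},\quad C_1=\begin{bmatrix}1&1\end{bmatrix},$$

$$A_2=\begin{bmatrix}1&2\\-2&-1\end{bmatrix},\quad B_2=\begin{bmatrix}-2\\1\end{bmatrix},\quad C_2=\begin{bmatrix}1&-1\end{bmatrix}.$$

Both modes are controllable and observable, with eigenvalues $-1\pm\sqrt2$ and $\pm i\sqrt3$. The matrices $W_p(2)$ are invertible and $B_1\ne B_2$, so Assumption 2.2 holds. If $\tau_d>2\tau_s$, then one of any two consecutive sampling intervals is switch-free, and Assumption 2.3 holds with $L=2$. Hence every decay rate is achievable for $\tau_d>1$ in the original time unit. The condition obtained in [4], with given gains and $N=11$, is $\tau_a>5.55$.

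The second example shows that some plants must be excluded. Let $\tau_s=1$, let $n\ge3$ be odd, and index the modes and the unit vectors $e_p$ modulo $n$. The cyclic shift is a rotation, so there is a real $A$ with $e^Ae_p=2e_{p+1}$ for all $p$. Take $(A_p,B_p,C_p)=(A,I,e_p^\top)$. Every mode is controllable, and observable from samples.

Let $\sigma=-j$ on $[j(n-1),(j+1)(n-1))$ for $j=0,1,\dots$. Then the free trajectory $x(k)=2^ke_{k+1}$ has zero output at every sample. No controller can distinguish the initial states $0$ and $e_1$, and the two trajectories diverge from each other. Thus even the dwell time $n-1$ is insufficient for this plant.

## IX. Concluding Remarks

For almost every switched linear system with at least two outputs and $m<n(|\mathcal P|-1)$ inputs, the critical dwell time for rapid stabilization is one sampling period. Above it, finitely many bits per output sample suffice. Below it, exact samples of the state and the mode do not. A dwell time that grows with the observability index is needed only on a null set of plants.

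We have not decided whether the bound of two periods is optimal for a single output, or whether exactly one period suffices for two outputs. Our alphabet comes from a compactness argument, and the probing inputs may cause large transients. Estimating the data rate and the overshoot near the critical dwell time remains open.
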